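\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}

\title{A short proof of the sequential convergence of AdaGrad\\
for smooth convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Traor\'e and Pauwels showed that the iterates of AdaGrad, with scalar or
coordinatewise step sizes, converge to a minimizer of any smooth convex function
that has one. We derive both cases at once from two one-step inequalities, without
the theory of quasi-Fej\'er sequences. The main observation is that the weighted
squared distance to a minimizer, shifted by a constant, grows at each step by a
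factor of at most $1+\|\nabla F(x_k)\|^2/\delta$.
\end{abstract}

\section{Introduction}

Let $F\colon\RR^n\to\RR$ be a convex function which has a Lipschitz gradient and at
least one minimizer. Traor\'e and Pauwels \cite[Theorem~3.1]{TP} proved that AdaGrad,
applied to $F$ from any starting point, converges to a minimizer. The purpose of this
note is to give a short and self-contained proof of their theorem.

\paragraph{Sequential convergence}
When $F$ has several minimizers, the gradients along a sequence may tend to zero while
the sequence itself has no limit. The proof in \cite{TP} therefore has two stages,
each carried out once for the scalar variant and once for the coordinatewise variant.
The first shows that the squared gradient norms are summable. The second deduces that
the iterates converge. We keep this division.

\paragraph{Adaptive gradient methods}
AdaGrad \cite{DHS,MS} divides the gradient by weights built from past gradients, and
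uses no knowledge of the Lipschitz constant $L$. Following \cite{WWB}, the first stage
in \cite{TP} sorts the weights according to whether they ever reach $L$, estimates
the two groups separately and solves a quadratic inequality. Other proofs of
summability have appeared since \cite{AMPW,GJT,LNEN}. The shortest ones compare the
square root of the accumulated squared gradients with its logarithm, as in
\cite{GJT,GT,BL}.

\paragraph{Fej\'er monotonicity and extensions}
In the second stage, the difficulty is that coordinatewise weights change the metric
at every step. The solution in \cite{TP} is to establish variable metric quasi-Fej\'er
monotonicity and to apply the convergence theory of Combettes and V\~u \cite{CV}. The
later proofs that we know of take the same route. Besan\c{c}on and Le
\cite[Theorem~6]{BL} refer to \cite{TP} for the scalar and coordinatewise variants,
and use \cite{CV} for the full matrix variant. Bojovi\'c, Salzo and Pontil \cite{BSP}
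use the same notion of monotonicity for a related proximal method.

\paragraph{Main result}
We prove the theorem of \cite{TP} under its original assumptions, by one argument for
both variants. For the first stage, we express the known comparison between square
root and logarithm as the decrease of an energy (Lemma~\ref{lem:energy}), with no
case distinction. The main simplification is in the second stage. Once a constant is
added to the weighted squared distance to a minimizer, the change of metric and the
error of the gradient step are bounded by the same explicit factor
(Lemma~\ref{lem:distance}). Multiplying these factors proves the theorem, and no
auxiliary convergence result is needed. As a by-product, Section~\ref{sec:local}
proves the scalar case of a conjecture of \cite{TP} on locally Lipschitz gradients.

\section{Technical preliminary}

\subsection{Notations}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product
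and norm. Fix a decomposition $\RR^n=\RR^{n_1}\times\dots\times\RR^{n_m}$ into $m$
blocks. The $i$-th block of a vector $z$ is $z_i$, and that of a term $x_k$ of a
sequence is $x_{k,i}$. Sums over $i$ run from $1$ to $m$.

\subsection{Problem setting and assumptions}
The function $F\colon\RR^n\to\RR$ is convex and differentiable, it attains its minimum
value $F^*$, and $\nabla F$ is $L$-Lipschitz for some $L>0$. Hence, for all
$x,y\in\RR^n$,
\begin{align}
F(y)&\ge F(x)+\langle\nabla F(x),y-x\rangle,\label{eq:convex}\\
F(y)&\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2.\label{eq:descent}
\end{align}
The second inequality is the usual descent lemma. It follows by integrating the bound
$\langle\nabla F(x+t(y-x))-\nabla F(x),y-x\rangle\le Lt\|y-x\|^2$ over $t\in[0,1]$.

\subsection{Adaptive gradient algorithm (AdaGrad)}
We state the algorithm with one weight per block.

\begin{algo}[AdaGrad]\label{algo}
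Choose $x_0\in\RR^n$ and $\delta>0$, and let $b_{0,i}=\sqrt\delta$ for all $i$. For
$k\in\NN$, let $g_k=\nabla F(x_k)$ and, for $i=1,\dots,m$,
\begin{equation}\label{eq:algo}
b_{k+1,i}=\sqrt{b_{k,i}^2+\|g_{k,i}\|^2},\qquad
x_{k+1,i}=x_{k,i}-\frac{g_{k,i}}{b_{k+1,i}}.
\end{equation}
\end{algo}

The weights $b_{k,i}$ are nondecreasing in $k$, so they are all at least $\sqrt\delta$.

\begin{rmk}
The case $m=1$ is AdaGrad-Norm and the case $m=n$ is coordinatewise AdaGrad. These
are exactly the two algorithms of \cite{TP}, where $b_{k,i}^2$ is written
$v_{k,i}+\delta$.
\end{rmk}

\section{Results}

The cases $m=1$ and $m=n$ of the following statement form \cite[Theorem~3.1]{TP}.

\begin{thm}\label{thm:main}
Suppose that $F\colon\RR^n\to\RR$ is convex, has an $L$-Lipschitz gradient and has a
minimizer. For every $x_0\in\RR^n$ and $\delta>0$, the sequence $(x_k)_{k\in\NN}$ of
Algorithm~\ref{algo} converges to a minimizer of $F$.
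\end{thm}

\subsection{Two one-step inequalities}

The first inequality controls the weights.

\begin{lem}\label{lem:energy}
The energy $E_k=F(x_k)+\sum_i(b_{k,i}-L\log b_{k,i})$ is nonincreasing. Consequently,
the weights are bounded and $\sum_{k=0}^\infty\|g_k\|^2<\infty$.
\end{lem}

\begin{proof}
For $0<a\le b$ we have $(b^2-a^2)/b\ge b-a$ and, since $1-t\le-\log t$, also
$(b^2-a^2)/b^2\le2\log(b/a)$. Apply \eqref{eq:descent}, and then these two bounds with
$a=b_{k,i}$ and $b=b_{k+1,i}$:
\[
F(x_{k+1})-F(x_k)
\le\sum_i\left(-\frac{\|g_{k,i}\|^2}{b_{k+1,i}}
 +\frac L2\,\frac{\|g_{k,i}\|^2}{b_{k+1,i}^2}\right)
\le\sum_i\left(b_{k,i}-b_{k+1,i}+L\log\frac{b_{k+1,i}}{b_{k,i}}\right).
\]
This says that $E_{k+1}\le E_k$. Hence $\sum_i(b_{k,i}-L\log b_{k,i})\le E_0-F^*$ for
all $k$. The function $t\mapsto t-L\log t$ is bounded below and tends to infinity with
$t$, so the weights are bounded. So is
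$\sum_{j<k}\|g_j\|^2=\sum_i(b_{k,i}^2-\delta)$.
\end{proof}

The second inequality controls the distance to a minimizer.

\begin{lem}\label{lem:distance}
Let $z$ be a minimizer of $F$ and let
$R_k(z)=\sqrt\delta+\sum_i b_{k,i}\|x_{k,i}-z_i\|^2$. Then, for all $k\in\NN$,
\[
R_{k+1}(z)\le\left(1+\frac{\|g_k\|^2}{\delta}\right)R_k(z).
\]
\end{lem}

\begin{proof}
Let $q=1+\|g_k\|^2/\delta$. Substituting \eqref{eq:algo} and expanding the squares
gives
\[
R_{k+1}(z)=\left(\sqrt\delta+\sum_i\frac{\|g_{k,i}\|^2}{b_{k+1,i}}\right)
+\sum_i b_{k+1,i}\|x_{k,i}-z_i\|^2-2\langle g_k,x_k-z\rangle.
\]
The term in parentheses is at most $\sqrt\delta+\|g_k\|^2/\sqrt\delta=q\sqrt\delta$.
In the next term,
$b_{k+1,i}=b_{k,i}\,(1+\|g_{k,i}\|^2/b_{k,i}^2)^{1/2}\le q\,b_{k,i}$. Finally,
$\langle g_k,x_k-z\rangle\ge F(x_k)-F(z)\ge0$ by \eqref{eq:convex}.
\end{proof}

\subsection{Convergence of AdaGrad}\label{sec:conv}

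\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:distance} and $1+t\le e^t$, for every minimizer $z$ and all
$k\ge\ell$,
\begin{equation}\label{eq:trap}
1+\|x_k-z\|^2\le\frac{R_k(z)}{\sqrt\delta}
\le\frac{R_\ell(z)}{\sqrt\delta}\,
\exp\Bigg(\frac1\delta\sum_{j=\ell}^\infty\|g_j\|^2\Bigg).
\end{equation}
The series converges by Lemma~\ref{lem:energy}. Taking $\ell=0$ shows that
$(x_k)_{k\in\NN}$ is bounded, so a subsequence converges to some $\bar x$. Since
$g_k\to0$, we have $\nabla F(\bar x)=0$, and $\bar x$ is a minimizer by
\eqref{eq:convex}.

Now take $z=\bar x$ and let $\ell\to\infty$ along this subsequence. The weights are
bounded, so $R_\ell(\bar x)\to\sqrt\delta$, and the right-hand side of
\eqref{eq:trap} tends to $1$. Since \eqref{eq:trap} holds for all $k\ge\ell$, we
conclude that $x_k\to\bar x$.
\end{proof}

\section{Discussion and future work}

The ingredients above have precedents. The scalar bounds in Lemma~\ref{lem:energy}
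are standard in the study of AdaGrad \cite{WWB,GJT}. Summed over $k$, the decrease of
$E_k$ is a deterministic counterpart of the telescoping inequality of \cite{GT}, and
is close to the bound on the weights in \cite[Appendix~A.3]{LNEN}. The expansion of
the weighted distance comes from \cite{DHS,TP}, and is used in \cite{LNEN} to obtain
rates. Absorbing an additive error by a shift is a familiar device from discrete
Gr\"onwall inequalities. Taking a cluster point as the reference point is the
classical argument associated with Fej\'er and Opial \cite{Opial}.

The saving comes from bounding both errors of Lemma~\ref{lem:distance} by the same
quantity $\|g_k\|^2/\delta$. The second stage of \cite{TP} works with a recursion
$a_{k+1}\le(1+\eta_k)a_k+\varepsilon_k$, where
$\eta_k=\max_i b_{k+1,i}/b_{k,i}-1$. It then needs a proof that $(\eta_k)_{k\in\NN}$
is summable, the convergence of the metrics, the convergence of the weighted distances
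\cite[Proposition~3.2]{CV}, and a criterion for convergence of the iterates
\cite[Theorem~3.3]{CV}. The estimate \eqref{eq:trap} replaces these four steps.

Our argument does not cover projected or proximal AdaGrad. There the gradient need not
vanish at a solution, and the weights can be unbounded \cite{BSP}. We leave open
whether an equally direct argument exists in that setting.

\subsection{On locally Lipschitz gradients}\label{sec:local}

Traor\'e and Pauwels conjectured that their theorem remains true if $\nabla F$ is only
locally Lipschitz on $\RR^n$. Besan\c{c}on and Le found a counterexample for the
coordinatewise variant \cite[Theorem~10]{BL}, and proved convergence of the scalar
variant for the subclass of $(L_0,L_1)$-smooth functions \cite[Theorem~7]{BL}. The
scalar case holds in full generality; we do not know of an earlier proof. We test
convexity at a minimizer displaced along the current gradient, as in the classical
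proof of cocoercivity.

\begin{prop}
Suppose that $F\colon\RR^n\to\RR$ is convex, has a locally Lipschitz gradient and has
a minimizer. Then Algorithm~\ref{algo} with $m=1$ converges to a minimizer of $F$.
\end{prop}

\begin{proof}
Write $b_k=b_{k,1}$, so that $b_k^2=\delta+\sum_{j<k}\|g_j\|^2$. The global Lipschitz
assumption entered the proof of Theorem~\ref{thm:main} only through
Lemma~\ref{lem:energy}. It is therefore enough to show that $(b_k)_{k\in\NN}$ is
bounded.

Fix a minimizer $z$, and let $L$ be a Lipschitz constant of $\nabla F$ on the closed
unit ball centered at $z$. Then \eqref{eq:descent} holds on this ball. The step
$d_k=x_k-x_{k+1}=g_k/b_{k+1}$ has norm at most $1$, so \eqref{eq:convex} and
\eqref{eq:descent} give
\[
\langle g_k,z-x_{k+1}\rangle=\langle g_k,z+d_k-x_k\rangle
\le F(z+d_k)-F(x_k)\le F(z+d_k)-F(z)\le\frac L2\|d_k\|^2.
\]
It follows that
\[
\|x_k-z\|^2-\|x_{k+1}-z\|^2
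=\|d_k\|^2-\frac2{b_{k+1}}\langle g_k,z-x_{k+1}\rangle
\ge\left(1-\frac L{b_{k+1}}\right)\|d_k\|^2.
\]
Suppose that $b_k\to\infty$. The factor in parentheses is eventually at least $1/2$,
so $\sum_k\|d_k\|^2<\infty$ by telescoping. On the other hand, for every $\ell$,
\[
\sum_{k=\ell}^{N-1}\|d_k\|^2\ge\frac{b_N^2-b_\ell^2}{b_N^2}\longrightarrow1
\qquad\text{as }N\to\infty.
\]
Thus every tail of this convergent series is at least $1$, a contradiction.
\end{proof}

\end{document}
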